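# The Number of Exact Solutions of the MCD-Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Covariance Determinant estimator (MCD) is computed from those $h$ of $N$ points in $\mathbb R^d$ whose covariance matrix has the least determinant. For fixed $d$, Bernholt and Fischer find such a subset among $O(N^{d(d+3)/2})$ candidates. They leave open whether an exponent linear in $d$ is possible.

We show that the leading term $d^2/2$ is already attained by the number of exactly optimal subsets. For fixed $d\ge4$ and $\varepsilon>0$, large $N$ and $N/2<h\le(1-\varepsilon)N$, we construct $N$ rational points in general quadric position with at least $N^{(d-2)(d-3)/2-\varepsilon}$ optimal subsets. This gives an unconditional lower bound for listing all solutions, and for deciding the problem by quadric sidedness tests and determinant threshold tests. For the Minimum Volume Ellipsoid, with $d\ge5$ and real data in which points may repeat, we obtain an exponent that is smaller by $2$.

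**Keywords:** Robust statistics, lower bounds, combinatorial geometry, quadratic forms

## 1 Introduction

Many robust estimators first decide which observations to trust and then apply a classical estimator to these alone. The MCD of Rousseeuw [10] is the standard example in multivariate statistics, see [6] for a survey. In practice it is computed by local search [11]. Exact methods produce a list of subsets which is certain to contain an optimal one, and their cost depends on how short this list can be made.

For a set $H$ of $h$ points in $\mathbb R^d$ with mean $t$, let
$$\Sigma(H)=\sum_{w\in H}(w-t)(w-t)^T,\qquad C(H)=\Sigma(H)/h$$
be its *scatter matrix* and its *covariance matrix*. Copies of a repeated point count as different points.

**Definition 1.1 (MCD)** *Let $\mathcal X$ consist of $N$ points in $\mathbb R^d$, and let $N/2<h<N$. An* MCD-solution *is an $h$-subset $H$ minimizing $\det C(H)$. The* decision version *asks whether the minimum is at most a given number $B$.*

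**Definition 1.2 (MVE)** *An* MVE-solution *is an ellipsoid of least volume among those containing at least $h$ points of $\mathcal X$.*

Put $v=d(d+3)/2$. We say that $\mathcal X$ is in *general quadric position* if no nonzero polynomial of degree at most two vanishes at $v+1$ of its points. For such data, Bernholt and Fischer [1] list $O(N^v)$ subsets cut off by quadrics and so solve the MCD-problem in time $O(N^{v+1})$. They also prove NP-hardness for varying dimension, and they raise the possibility of a running time $N^{O(d)}$.

Leroux and Rademacher [9] study the number of subsets of a given size that are cut off by algebraic surfaces. They obtain an exact count of the corresponding facets for conics, and slightly improved upper bounds in higher dimensions. Krivulin [8] counts the local minima of least median of squares regression. Conditional lower bounds with an exponent linear in $d$ are given in [2] for that problem and in [4] for principal components with outliers. None of these results says how many subsets can be *globally* optimal.

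One might expect very few. The data have only $dN$ degrees of freedom, and every tie is an equation. Symmetry produces ties, as for equally spaced points on a line. But an affine map is determined by the images of $d+1$ points, so a full-dimensional subset has at most $N^{d+1}$ affine copies in $\mathcal X$. We know of no earlier example in which the exponent of the number of solutions grows faster than linearly in $d$.

In this paper we determine that exponent up to lower order terms. For fixed $d\ge4$ and $\varepsilon>0$, large $N$ and $N/2<h\le(1-\varepsilon)N$, the largest number of MCD-solutions of $N$ points in general quadric position lies between
$$N^{(d-2)(d-3)/2-\varepsilon}\qquad\text{and}\qquad O\big(N^{d(d+3)/2}\big).$$
The lower bound is Theorem 4.1. It follows that the term $d^2/2$ cannot be improved by any algorithm which lists all solutions, or which decides the problem with the two kinds of tests needed in [1] (Corollary 4.5). No complexity assumption is used. We make no claim about unrestricted algorithms that return a single solution. Theorem 5.1 treats the MVE.

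The construction imitates the uniform distribution on a ball, for which all ellipsoids of the prescribed volume inside the ball are equally good. We concentrate this distribution on a few rays, at radii adapted to a lattice of quadratic forms. This leaves many subsets that are nearly tied. Gauss sums then provide small displacements of the points which penalize all forms outside a large family of constant determinant. Within this family, a much smaller displacement makes the ties exact.

The next section proves the upper bounds and sets up the lattice.

## 2 Ellipsoids and Profiles

For a symmetric matrix $P$ we write $P[x]=x^TPx$. The first lemma is a form of the concentration property of [11].

**Lemma 2.1** *Let $H$ be an MCD-solution with mean $t$ and nonsingular $C=C(H)$. Then $C^{-1}[x-t]\le C^{-1}[y-t]$ for all $x\in H$ and $y\in\mathcal X\setminus H$.*

**Proof.** The average of $C^{-1}[w-t]$ over $H$ is $d$. If the claim fails, exchanging $x$ for $y$ gives a set $H'$ with a smaller average. Then $\operatorname{tr}(C^{-1}C(H'))<d$, and the inequality of arithmetic and geometric means gives $\det C(H')<\det C$. $\square$

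For data in general quadric position and $h>v$, all covariance matrices are nonsingular. Hence a solution is determined, up to $2^v$ choices, by the signs of a quadratic polynomial on $\mathcal X$. There are $O(N^v)$ such sign patterns, and so $O(N^v)$ solutions. This is the bound of [1]. There are also only $O(N^v)$ MVE-solutions if the least volume is positive, because each is the smallest ellipsoid around at most $v$ data points [7].

From now on we fix an integer $r\ge3$ and a number $0<\delta<1/10$, and we let the integer $n$ tend to infinity. Implied constants may depend on $r$ and $\delta$. The notation $\tilde O$ also hides powers of $\log n$. Table 1 in the appendix lists the parameters.

Put $\nu=n^\delta$ and let $q$ be the product of the primes up to $\ln\nu$. By the prime number theorem, $q=\nu^{1+o(1)}$. Put
$$M=q\lceil n\nu\rceil+1,\qquad \theta=\frac qM\sim\frac1{n\nu},\qquad \rho=2rn\theta\sim\frac{2r}{\nu},$$
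and define the constants $\ell=\lceil4r/\delta\rceil$ and $K=\lceil(2r+21)/\delta\rceil$.

Let $U$ be the set of nonzero vectors in $\mathbb Z^r$ whose entries have absolute value at most $(\ln\nu)^\ell$. Thus $|U|=\tilde O(1)$. For $u\in U$ put $\hat u=u/|u|$ and $\theta_u=2\theta/|u|^2$. The *nodes* of $u$ are the elements of
$$Y_u=\{1+j\theta_u: j\in\mathbb Z,\ |j|\le rn|u|^2\}.$$
They run from $1-\rho$ to $1+\rho$.

Let $\mathcal P$ be the set of matrices $P=I+\theta T$ such that $T$ is a symmetric integer $r\times r$-matrix with even diagonal, and $P[\hat u]\in Y_u$ for all $u\in U$. Since $T[u]$ is even, the last condition holds whenever all $|T_{ij}|\le2n$. Every $P\in\mathcal P$ satisfies $P=I+O(\rho)$.

**Definition 2.2 (Profile)** *A* profile *is a family $s=(s_u)_{u\in U}$ with $s_u\in Y_u$. The profile of $P\in\mathcal P$ is $s(P)=(P[\hat u])_{u\in U}$. A* separable function *has the form $f(s)=\sum_uf_u(s_u)$. Its* size *is $\sum_u\max|f_u|$.*

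**Lemma 2.3** *Let $s$ be a profile and $P$ a real symmetric matrix with $|P[\hat u]-s_u|\le\theta\nu^{-1/4}$ for all $u\in U$. Then $s=s(P')$ for some $P'\in\mathcal P$.*

**Proof.** Define the symmetric matrix $P'=I+\theta T'$ by requiring $P'[\hat u]=s_u$ for $u=e_i$ and $u=e_i+e_j$, $i<j$. For these $u$ the number $T'[u]$ is an even integer. Hence $T'$ is integral with even diagonal. Moreover, $P-P'=O(\theta\nu^{-1/4})$. For every $u\in U$, the numbers $P'[\hat u]$ and $s_u$ therefore lie in $1+\theta_u\mathbb Z$ and differ by less than $\theta_u$. $\square$

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^r$. We need positive cubature rules for $\sigma$. They are obtained by the classical convexity argument, compare [12].

**Lemma 2.4** *There are weights $\omega_u\ge1/\tilde O(1)$, $u\in U$, such that $\sum_u\omega_uf(\hat u)=\int f\,d\sigma$ for all polynomials $f$ of degree at most $4K$. The same identities hold for a rule with nonnegative weights on a set $U_0\subset U$ which does not depend on $n$.*

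**Proof.** Regard these polynomials as functions on the sphere. Integration is strictly positive on those that are nonnegative and nonzero. The directions of integer vectors are dense. By duality, integration is an interior point of the convex cone generated by the evaluations at these directions. Hence it is interior to the cone generated by a finite set $U_0$ of them. For a small constant $\epsilon_0>0$, it stays in this cone when we subtract $\epsilon_0$ times the average of the evaluations over $U$. This gives weights $\omega_u\ge\epsilon_0/|U|$. $\square$

In particular $\sum\omega_u=1$ and $\sum\omega_u\hat u\hat u^T=I/r$. Define
$$\alpha(y)=y^{-r/2},\qquad\beta(y)=\frac r{r+2}\,y^{-r/2-1},$$
$$L(s)=\sum_u\omega_u\alpha(s_u),\qquad V(s)=\sum_u\omega_u\beta(s_u)\,\hat u\hat u^T.$$
We normalize volume so that the unit ball has volume one. Computing the volume of $\{x:P[x]\le1\}$ in polar coordinates gives $\int\alpha(P[x])\,d\sigma=(\det P)^{-1/2}$. Differentiation with respect to $P$ gives $\int\beta(P[x])xx^Td\sigma=(\det P)^{-1/2}P^{-1}/(r+2)$.

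Now replace $\alpha$ and $\beta$ by their Taylor polynomials of degree $K$ at $1$ and apply Lemma 2.4. For every real symmetric $P=I+O(\rho)$ we obtain
$$\sum_u\omega_u\alpha(P[\hat u])=(\det P)^{-1/2}+O(\rho^K),\tag{1}$$
$$\sum_u\omega_u\beta(P[\hat u])\,\hat u\hat u^T=\frac{(\det P)^{-1/2}}{r+2}P^{-1}+O(\rho^K).\tag{2}$$

## 3 A Large Family of Forms with Equal Determinant

For $P=I+\theta T\in\mathcal P$, consider the integer matrix
$$A=MP=MI+qT\equiv I\pmod q.$$
Let $\Delta_0=1,\Delta_1,\dots,\Delta_r$ be its leading principal minors. They satisfy $\Delta_i\equiv1\pmod q$ and $\Delta_i=(1+o(1))M^i$.

**Lemma 3.1** *There are coprime integers $D',D$ such that the set*
$$\mathcal Z_0=\{P\in\mathcal P:\Delta_{r-1}=D',\ \Delta_r=D\}$$
*has $\Omega(n^{r(r+1)/2}/M^{2r-1})$ elements.*

**Proof.** Choose $T$ uniformly among the symmetric integer matrices with even diagonal and all $|T_{ij}|\le2n$. We show by induction on $i$ that $\gcd(\Delta_{i-1},\Delta_i)=1$ with probability $1-o(1)$. The case $i=1$ is trivial.

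For $i\ge2$, fix all entries except $t=T_{i-1,i}=T_{i,i-1}$. This fixes $\Delta_{i-2}$ and $\Delta_{i-1}$, and we may assume that they are coprime. The minor $\Delta_i$ is a quadratic polynomial in $t$ with leading coefficient $-q^2\Delta_{i-2}$.

A prime factor $p$ of $\Delta_{i-1}$ does not divide this coefficient, and $p>\ln\nu$ because $p\nmid q$. So $p$ divides $\Delta_i$ with probability at most $2/p+2/(4n+1)=O(1/\log n)$. As $\Delta_{i-1}=n^{O(1)}$, there are only $O(\log n/\log\log n)$ such primes. A union bound completes the induction.

The pair $(\Delta_{r-1},\Delta_r)$ takes $O(M^{2r-1})$ values. We choose the most frequent coprime one. $\square$

On $\mathcal Z_0$, the volume $(\det P)^{-1/2}$ has a constant value $a_0=1+O(\rho)$. Put $b_0=a_0/(r+2)$. The next lemma shows that membership in $\mathcal Z_0$ can be read off from a separable function.

**Lemma 3.2** *There is a separable function $\varphi_0$ of size $\tilde O(1)$ such that $\varphi_0(s(P))=0$ for $P\in\mathcal Z_0$ and $\varphi_0(s(P))\ge1$ for $P\in\mathcal P\setminus\mathcal Z_0$.*

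**Proof.** Let $p$ be an odd prime factor of $q$. Put $\mu=p^\ell$ and $\chi(t)=\exp(2\pi it/\mu)$. The Gauss sum $\gamma(\xi)=\sum_{t\bmod\mu}\chi(\xi t^2)$ satisfies $|\gamma(\xi)|^2=\mu\gcd(\xi,\mu)\ge1$.

The coefficients of the binomial series for $(I+(A-I))^{1/2}$ have powers of two as denominators, and $(A-I)^\ell\equiv0\pmod\mu$. Hence $A$ has a symmetric invertible square root modulo $\mu$. Substituting it gives $\sum_{u\bmod\mu}\chi(\xi A[u])=\gamma(\xi)^r$.

Let $t_0\equiv D'/D\pmod\mu$. Completing the square, with the inverse taken modulo $\mu$, we find
$$\sum_{u\in\{1,\dots,\mu\}^r}\chi\big(\xi(A[u]+2u_r+t_0)\big)=\gamma(\xi)^r\,\chi\big(\xi(t_0-(A^{-1})_{rr})\big).$$
All these $u$ belong to $U$, and $A[u]=M|u|^2P[\hat u]$. Define
$$f_p(s)=\sum_{u\in\{1,\dots,\mu\}^r}\operatorname{Re}\ \frac1\mu\sum_{\xi\bmod\mu}\gamma(\xi)^{-r}\chi\big(\xi(M|u|^2s_u+2u_r+t_0)\big).$$
This function is separable and has size at most $\mu^r=\tilde O(1)$. Since $(A^{-1})_{rr}=\Delta_{r-1}/\Delta_r$, its value at $s(P)$ is $1$ if $D\Delta_{r-1}\equiv D'\Delta_r\pmod\mu$, and $0$ otherwise.

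Put $\varphi_0=\sum_p(1-f_p)$. Its values on $\mathcal P$ are nonnegative integers, and it vanishes on $\mathcal Z_0$. Conversely, suppose that $\varphi_0(s(P))=0$. Then $D\Delta_{r-1}-D'\Delta_r$ is divisible by $(q/2)^\ell\ge n^{4r-o(1)}$. Its absolute value is $O(M^{2r-1})=O(n^{3r})$, so it is zero. As $D$ and $D'$ are coprime, $D$ divides $\Delta_r$. But $\Delta_r/D=1+o(1)$. Hence $\Delta_r=D$ and $\Delta_{r-1}=D'$. $\square$

The errors in (1) and (2) are tiny, but any nonzero error may destroy a tie. To remove them later, we have to write them as separable functions with tiny *terms*. This is possible because the inverses of the matrices in $\mathcal Z_0$ have the common denominator $D$.

**Theorem 3.3** *For large $n$ there is a set $\mathcal Z\subseteq\mathcal Z_0$ with at least $n^{(r-1)(r-2)/2-4r\delta}$ elements and the following properties.*

*(a) Some separable function $\varphi$ of size $\tilde O(1)$ satisfies $\varphi(s(P))=0$ on $\mathcal Z$ and $\varphi(s(P))\ge1$ on $\mathcal P\setminus\mathcal Z$.*

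*(b) On $\mathcal Z$, the number $L(s(P))-a_0$ and each entry of $V(s(P))-b_0P^{-1}$ agree with separable functions of $s(P)$ of size $O(n^{-20})$.*

**Proof.** Put $\eta=1/(Dn^{20})$. Since $D\le n^{2r}$, we have $\rho^K=o(\eta)$. Consider the pairs
$$(f,F)=(1,\ L/a_0)\qquad\text{and}\qquad(f,F)=\big((P^{-1})_{ij},\ V_{ij}/b_0\big).$$
For each pair and each $P\in\mathcal Z_0$, the number $f(P)/\eta$ is an integer. By (1) and (2), $F(s(P))=f(P)+o(\eta)$.

Replacing $\alpha$ and $\beta$ by their Taylor polynomials of degree $K$ changes $F$ by a separable function of size $o(\eta)$. After this replacement, the two rules of Lemma 2.4 give the same value at $s=s(P)$. So this value can be written as $\eta\sum_{u\in U_0}F_u(s_u)$, with a constant number of terms. Writing $\{\cdot\}$ for the fractional part, we get
$$f(P)/\eta-\sum_{u\in U_0}\lfloor F_u(s_u)\rfloor=\sum_{u\in U_0}\{F_u(s_u)\}+o(1).\tag{3}$$

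Colour $P$ by the list of the integers $\lfloor2|U_0|\{F_u(s_u)\}\rfloor$, taken over all $u\in U_0$ and all pairs $(f,F)$. There are $O(1)$ colours. Let $\mathcal Z$ be a largest colour class. Its cardinality is as claimed, by Lemma 3.1 and $M=n^{1+2\delta+o(1)}$.

On $\mathcal Z$, the right side of (3) varies by at most $1/2+o(1)$, and the left side is an integer. Thus both equal a constant $j=O(1)$, and
$$f(P)-\eta\sum_{u\in U_0}F_u(s_u)=\eta\Big(j-\sum_{u\in U_0}\{F_u(s_u)\}\Big).$$
This is separable of size $O(\eta)$, which proves (b).

Every entry of the colour depends on a single $s_u$. To obtain $\varphi$, add to $\varphi_0$ the number of entries that differ from the colour of $\mathcal Z$. $\square$

## 4 The Lower Bound for the MCD

**Theorem 4.1** *Fix $d\ge4$ and $\varepsilon>0$. For all sufficiently large $N$ and every $h$ with $N/2<h\le(1-\varepsilon)N$, there are $N$ points of $\mathbb Q^d$ in general quadric position with at least*
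$$N^{(d-2)(d-3)/2-\varepsilon}$$
*MCD-solutions. All solutions have mean zero, and their covariance matrices are pairwise different.*

**Proof.** Take $r=d-1$, choose $\delta$ small in terms of $d$ and $\varepsilon$, and put
$$n=\lfloor h^{1/(1+7\delta)}\rfloor,\qquad W=\nu^3/\theta,\qquad\kappa=\theta^2/\nu,\qquad\zeta=\nu^{-2}.$$
Then $W\sim n\nu^4$, $W/\zeta=o(h)$ and $h\le n^2$. We write points as $w=(x,z)\in\mathbb R^r\times\mathbb R$. The last coordinate will compensate for the rounding of real masses to integer multiplicities.

Let $\varphi=\sum\varphi_u$ be as in Theorem 3.3. For $y\in Y_u$ put
$$c_u(y)=W\big(\omega_u\alpha(y)-\kappa\varphi_u(y)\big),\qquad g_u(y)=W\omega_u\beta(y),\qquad k_u(y)=4\lfloor c_u(y)/4\rfloor.$$
For adjacent nodes $y<y'$, let $\bar c,\bar g,\bar k$ be the amounts by which these functions decrease from $y$ to $y'$. We have $\alpha'(y)=y\beta'(y)$, and both derivatives are $-r/2+o(1)$ in the range of the nodes. Also $\kappa\varphi_u/(\omega_u\theta_u)=\tilde O(\theta/\nu)=o(\theta_u)$. Consequently each of $\bar c,\bar g,\bar k$ equals $(r/2+o(1))W\omega_u\theta_u\ge\nu^3/\tilde O(1)$, and
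$$\bar c/\bar k=1+\tilde O(\nu^{-3}),\qquad\tau:=\bar c/\bar g=y+(\tfrac12+o(1))\theta_u.\tag{4}$$

The preliminary data set $\mathcal X_0$ has three kinds of points.

- *Shell points.* For every $u$ and every pair of adjacent nodes, take a *clump* of $\bar k$ points, a quarter of them at each of the positions
$$\Big(\pm\sqrt{\bar g/\bar k}\ \hat u,\ \ \pm\sqrt{1+\zeta-\bar c/\bar k}\Big).$$
We call $\tau$ the *threshold* of the clump. There are $O(\rho W)$ shell points, each with $|x|=1+o(1)$ and $z^2=(1+o(1))\zeta$.
- *Axis points.* For $i=1,\dots,d$, take $\lceil W\rceil$ copies of each of $\pm\lambda_ie_i$. For $i\le r$, define $\lambda_i$ by $2\lceil W\rceil\lambda_i^2=W\beta(1+\rho)/r$. The value $\lambda_d$ is fixed below.
- *Copies of the origin.* Their number is fixed below. As with the auxiliary points of [1], their purpose is to hold the mean in place.

The last two kinds form the *core*. For a profile $s$, let $H(s)$ consist of the core and, for each $u$, the clumps between the nodes $s_u$ and $1+\rho$.

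Put $c(s)=\sum c_u(s_u)$ and $k(s)=\sum k_u(s_u)=c(s)+\tilde O(1)$. For $P\in\mathcal Z$ we have $c(s(P))=Wa_0+o(1)$, so $k(s(P))$ takes only $\tilde O(1)$ values on $\mathcal Z$. Let $k_0$ be the most frequent one, and let $\mathcal Z'\subseteq\mathcal Z$ be the set on which it is taken. We call the sets $H(s(P))$, $P\in\mathcal Z'$, the *good sets*. We choose the number of copies of the origin so that the good sets have $h$ elements. For small $\delta$ and large $N$, their number is at least $2$ and at least $N^{(d-2)(d-3)/2-\varepsilon}$.

For any set $H$ write $S(H)=\sum_Hxx^T$ and $Z(H)=\sum_Hz^2$. A clump contributes $\bar g\hat u\hat u^T$ to $S$ and $(1+\zeta)\bar k-\bar c$ to $Z$. The sums telescope, and for a suitable $\lambda_d$ we obtain, for all profiles,
$$\begin{aligned}|H(s)|&=h+k(s)-k_0,\\ S(H(s))&=WV(s),\\ Z(H(s))&=Wb_0+(1+\zeta)(k(s)-k_0)-(c(s)-Wa_0).\end{aligned}\tag{5}$$
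Since $k_0=Wa_0+\tilde O(1)$, the last line implies
$$Z(H(s))=Wb_0+\zeta\big(|H(s)|-h\big)+\tilde O(1).\tag{6}$$
For the core, (6) prescribes the positive value $(1+o(1))Wb_0$, so $\lambda_d$ exists. All $\lambda_i^2$ equal $(1+o(1))/(2r+4)$.

Section 4.1 shows that every solution contains the core. Section 4.2 separates the good sets from all other sets containing the core. In Section 4.3 we move the points slightly, so that the good sets tie exactly. Section 4.4 makes the data rational and generic and raises their number to $N$. The solutions of the resulting data set are exactly the good sets, which proves the theorem. $\square$

### 4.1 Every Solution Contains the Core

**Lemma 4.2** *If each point of $\mathcal X_0$ is moved by $O(n^{-7})$, then $\ln\det\Sigma(H)$ changes by $o(W^{-2})$ for every $h$-subset $H$. Every MCD-solution of the moved data contains the core.*

**Proof.** An $h$-subset omits only $O(\rho W)$ points of $\mathcal X_0$. So its mean is $o(1)$ and its scatter matrix is $W(I/(r+2)+o(1))$. The movement changes this matrix by $O(hn^{-7})=O(n^{-5})$, whereas $W^{-2}\ge n^{-3}$. This proves the first claim.

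Core points have norm at most $1/2$, and shell points have norm $1+o(1)$. In the distance of Lemma 2.1, every core point is therefore closer to the mean than every shell point. The core has at most $h$ points, so a solution omitting a core point would contain a shell point. This contradicts Lemma 2.1. $\square$

### 4.2 A Lower Bound on the Determinant of the Other Sets

Put $D_*=(Wb_0)^da_0^2$. This is the determinant of $Wb_0\operatorname{diag}(P^{-1},1)$ for every $P\in\mathcal Z$.

**Lemma 4.3** *Let $H$ be an $h$-subset of $\mathcal X_0$ which contains the core and is not good. Then $\ln(\det\Sigma(H)/D_*)\ge W^{-2}$.*

**Proof.** In the spirit of the variational description of the covariance matrix [5], we attach a quadric to $H$. Write $S=S(H)$ and define
$$a=\det\big((r+2)S/W\big)^{1/(r+2)},\qquad b=Z(H)/W,\qquad P=\frac{aW}{r+2}S^{-1}.$$
Then $P=I+O(\rho)$, $(\det P)^{-1/2}=a$ and $\operatorname{tr}(PS)=Wra/(r+2)$. Put
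$$y_u=P[\hat u],\qquad Q(x,z)=P[x]+z^2-1-\zeta.$$
The function $Q$ is negative on the core. On a clump of $u$ with threshold $\tau$ it equals
$$Q=(\bar g/\bar k)(y_u-\tau)=(1+o(1))(y_u-\tau).\tag{7}$$
By (4) the thresholds increase with the nodes. Hence the data points with $Q<0$ form a set $H(s)$.

Let $m$ be the cardinality of the symmetric difference $H\triangle H(s)$, which consists of shell points. Put
$$R=\frac1W\sum_{H\triangle H(s)}|Q|,\qquad G=a+b-a_0-b_0=o(1).$$

*Step 1: The determinant in terms of $G$.* The set $H(s)$ is invariant under $x\mapsto-x$ and under $z\mapsto-z$. So $\sum_Hxz=O(m\sqrt\zeta)$ and $\sum_Hw=O(m)$. Taking Schur complements and using $h\ge W/\zeta$, we get
$$\det\Sigma(H)=\det S\cdot Z(H)\cdot\big(1-O(\zeta m^2/W^2)\big).$$
Here $\det S\cdot Z(H)=D_*(a/a_0)^{r+2}(b/b_0)$. By (6),
$$W(b-b_0)=O(\zeta m)+\tilde O(1).$$
Expand the logarithms, using $(r+2)/a_0=1/b_0$ and $a-a_0=G-(b-b_0)$. This gives
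$$\ln\frac{\det\Sigma(H)}{D_*}=(r+2+o(1))\,G+\tilde O\Big(\frac{\zeta m^2+1}{W^2}\Big).$$
It therefore suffices to prove that
$$G>0\qquad\text{and}\qquad(\zeta m^2+1)/W^2=\tilde O(G/\nu).\tag{8}$$

*Step 2: An identity for $G$.* From the definitions and (5),
$$\sum_HQ=W\Big(\frac{ra}{r+2}+b\Big)-(1+\zeta)h,$$
$$\sum_{H(s)}Q=W\sum_u\omega_u\beta(s_u)y_u+W(a_0+b_0)-c(s)-(1+\zeta)h.$$
The first sum exceeds the second by $WR$. Put $\psi=2\alpha/(r+2)$. By (1), $2a/(r+2)=\sum\omega_u\psi(y_u)+O(\rho^K)$. Together these equations yield
$$G=R+\sum_u\omega_u\big[\psi(y_u)-\alpha(s_u)+\beta(s_u)y_u\big]+\kappa\varphi(s)+O(\rho^K).$$
The function $y\mapsto\alpha(s_u)-\beta(s_u)y$ is the tangent to $\psi$ at $s_u$, and $\psi''=r/2+o(1)\ge1$ in the relevant range. Hence
$$G\ge R+\frac12\sum_u\omega_u(y_u-s_u)^2+\kappa\varphi(s)-O(n^{-20}).\tag{9}$$

*Step 3: A bound for $m$.* Let $t\ge0$. By (4) and (7), only $O(t/\theta_u+1)$ clumps of $u$ satisfy $|Q|\le t$. Each has $O(W\omega_u\theta_u)$ points. So $O(W(t+\theta))$ shell points satisfy $|Q|\le t$. If $m>0$, at least half of the points of $H\triangle H(s)$ do so for $t=2WR/m$. It follows that
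$$(m/W)^2=O(R+\theta m/W).\tag{10}$$

*Step 4: Proof of (8).* Call $s$ *close* if $|y_u-s_u|\le\theta\nu^{-1/4}$ for all $u$. By Lemma 2.3, a close profile equals $s(P')$ for some $P'\in\mathcal P$.

- Case 1: $s$ is not close. The sum of squares in (9) is at least $\theta^2\nu^{-1/2}/\tilde O(1)$, whereas $\kappa\varphi(s)=\tilde O(\theta^2/\nu)$. So $G\ge R+\kappa/2$. By (10), $(m/W)^2=O(R+\theta^2)$. Now (8) follows from $\zeta\theta^2=\kappa/\nu$ and $W^{-2}=\kappa/\nu^5$.

- Case 2: $s$ is close and $P'\notin\mathcal Z$. Then $\varphi(s)\ge1$. Again $G\ge R+\kappa/2$, and we conclude as in Case 1.

- Case 3: $s$ is close and $P'\in\mathcal Z$. Then $\varphi(s)=0$. Also $m\ge1$, since otherwise $H$ would be good. By (4) and (7), every shell point has $|Q|\ge\theta/\tilde O(1)$. Thus $\theta m/W=\tilde O(R)$, and (10) gives $(m/W)^2=\tilde O(R)$. Furthermore, $W^{-2}=\nu^{-3}\theta/W=\tilde O(R/\nu^3)$. In particular the error term in (9) is negligible and $G\ge R/2$. This proves (8). $\square$

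### 4.3 Making the Ties Exact

The good sets have mean zero and no mixed moments between $x$ and $z$. By (5) and Theorem 3.3, there are symmetric $d\times d$-matrices $E_u(y)$ with $\sum_u\max_y\|E_u(y)\|=O(Wn^{-20})=O(n^{-18})$ such that
$$\Sigma(H(s))+\sum_uE_u(s_u)=Wb_0\operatorname{diag}(P^{-1},1)\qquad\text{for }s=s(P),\ P\in\mathcal Z'.$$

Divide $\mathcal X_0$ into *groups* of coinciding points. Each clump gives four groups, the axis points give $2d$, and the origin gives one. Every group has at least $\nu$ points, and every good set is a union of groups. To a group $J$ we assign the matrix
$$\Gamma_J=n^{-16}|J|\,I+\begin{cases}\frac14\big(E_u(y)-E_u(y')\big)&\text{in the clump of $u$ between $y<y'$,}\\[2pt] \sum_uE_u(1+\rho)&\text{at the origin,}\\[2pt] 0&\text{for axis points.}\end{cases}$$
These matrices are positive definite and of norm $O(n^{-14})$. Their sum over the groups of a good set $H(s)$ is $n^{-16}hI+\sum_uE_u(s_u)$. To cancel the first term, decrease each $\lambda_i^2$ by $n^{-16}h/(2\lceil W\rceil)$.

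Let $w_J$ be the resulting position of the group $J$. For the good set $H$ belonging to $P$ we now have
$$\sum_{J\subseteq H}|J|w_J=0,\qquad\sum_{J\subseteq H}\big(|J|w_Jw_J^T+\Gamma_J\big)=Wb_0\operatorname{diag}(P^{-1},1).\tag{11}$$

Replace each group $J$ by *any* $|J|$ points with mean $w_J$ and scatter matrix $\Gamma_J$. No point moves by more than $O(n^{-7})$. By (11), the good sets have mean zero and pairwise different scatter matrices, all of determinant exactly $D_*$. By Lemmas 4.2 and 4.3, they are precisely the MCD-solutions.

### 4.4 Rational Points in General Position

Scale the data by $(Wb_0)^{-1/2}$, so that the right side of (11) becomes rational. Move the $w_J$ to nearby rational points, keeping the symmetry $w\mapsto-w$, and absorb the change of $|J|w_Jw_J^T$ in $\Gamma_J$. Now (11) is a solvable linear system for the $\Gamma_J$ with rational coefficients. Its rational solutions are dense among its real ones. So arbitrarily small changes make all $w_J$ and $\Gamma_J$ rational, and the conclusion of Section 4.3 is preserved.

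**Lemma 4.4** *Let finitely many rational vectors $w_J$, rational positive definite matrices $\Gamma_J$ and cardinalities $|J|\ge\max(8d,v+d+2)$ be given. Then there are sets of $|J|$ rational points with mean $w_J$ and scatter matrix $\Gamma_J$ whose union is in general quadric position.*

**Proof.** The deviations from $w_J$ are the rows of a matrix $Y$ with $\mathbf 1^TY=0$ and $Y^TY=\Gamma_J$. These matrices form one orbit of the group of rotations of $\mathbb R^{|J|}$ fixing $\mathbf 1$. The orbit is a connected analytic manifold.

It has a rational point. Indeed, completing squares and applying Lagrange's four-square theorem gives $\Gamma_J=2\sum_{j=1}^{4d}t_jt_j^T$ with rational vectors $t_j$. Take the rows $\pm t_j$ and fill up with zero rows. By the Cayley parametrization, rational matrices are dense in the rotation group in question. So rational points are dense in the orbit.

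Fix any $v+1$ labels. The corresponding points lie on a quadric if and only if a certain determinant vanishes. This determinant is an analytic function on the product of the orbits, and it is not identically zero. To see this, place the $v+1$ points anywhere sufficiently near their $w_J$. At least $d+1$ points remain in each group. They can be given any mean and any positive definite scatter matrix, so they can restore $w_J$ and $\Gamma_J$.

Hence general quadric position holds on a dense open subset of the product. This subset contains a rational point. $\square$

We have obtained $N_1=h+O(\rho W)\le N$ points. Since there are at least two good sets, each omits a group, and so $N_1-h\ge\nu\ge v+1$. Add $N-N_1$ distant rational points, keeping general quadric position.

Every $h$-subset contains at least $h-(N-N_1)>N_1-h$ old points, and these span $\mathbb R^d$ affinely. Scatter matrices increase under inclusion. Therefore the determinant of a subset containing a new point tends to infinity with the norm of that point. If the new points are distant enough, the solutions do not change. This completes the construction for Theorem 4.1.

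### 4.5 Consequences for Algorithms

A *sidedness test* names $v+1$ data points. It returns the sign of the determinant whose rows list the monomials of degree at most two at these points. A *threshold test* names an $h$-subset $H$ and compares $\det C(H)$ with $B$. The method of [1] solves the decision version with $O(N^{v+1})$ such tests. The following adversary argument is of the kind used by Erickson and Seidel [3] for degeneracy problems.

**Corollary 4.5** *Let $d,\varepsilon,N,h$ be as in Theorem 4.1, and consider rational data in general quadric position. In the worst case, each of the following is at least $N^{(d-2)(d-3)/2-\varepsilon}$:*

*(a) the time needed to list all MCD-solutions;*

*(b) the length of a list of $h$-subsets which is chosen by sidedness tests alone and is guaranteed to contain a solution;*

*(c) the number of tests made by a deterministic algorithm for the decision version which accesses the data only through sidedness tests and threshold tests.*

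**Proof.** Part (a) is immediate. Let $\mathcal X$ be the data set constructed above and let $H$ be one of its solutions. Multiply all points outside $H$ by $1+\lambda$. Any other solution $H'$ has mean zero, and $H'\setminus H$ consists of shell points. So the derivative of $\ln\det\Sigma(H')$ at $\lambda=0$ is
$$2\sum_{w\in H'\setminus H}\Sigma(H')^{-1}[w]>0.$$
For small rational $\lambda>0$, the set $H$ is therefore the only solution, and no sidedness test has changed. This proves (b).

For (c), run the algorithm on $\mathcal X$ with a positive rational $B$ below the minimum. The answer is no. Suppose that some solution $H$ is never tested. Perturb the data as above. Then scale them by a positive rational factor, so that $\det C(H)<B$ while all other determinants exceed $B$. Every test made has the same outcome as before, but the correct answer is now yes. $\square$

## 5 The Lower Bound for the MVE

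For the MVE only the number of covered points matters, and part (a) of Theorem 3.3 suffices.

**Theorem 5.1** *Fix $d\ge5$ and $\varepsilon>0$. For all sufficiently large $N$ and every $h$ with $N/2<h\le(1-\varepsilon)N$, there is a multiset of $N$ points in $\mathbb R^d$ with at least $N^{(d-2)(d-3)/2-2-\varepsilon}$ MVE-solutions of positive volume.*

**Proof.** Take $r=d$, and choose $\delta,n,W$ as in Section 4. The matrices of $\mathcal Z$ have $O(n^d)$ different diagonals. Let $\mathcal Z''$ consist of those with the most frequent diagonal $(p_1,\dots,p_d)$. Since $(d-1)(d-2)/2-d=(d-2)(d-3)/2-2$, this set has the required cardinality.

Let $\Phi$ be the size of $\varphi$, and put
$$\varphi'(s)=\varphi(s)+(1+\Phi)\sum_{i=1}^d\ \sum_{u=\pm e_i}\mathbf 1[s_u\ne p_i].$$
This function is separable of size $\tilde O(1)$. It vanishes on $\mathcal Z''$. It is at least $1$ on $\mathcal P\setminus\mathcal Z''$, and also at every profile with some $s_{\pm e_i}\ne p_i$.

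The integers $k'_u(y)=\lfloor W\omega_u\alpha(y)-\nu\varphi'_u(y)\rfloor$ are positive and decrease with $y\in Y_u$, because $W\omega_u\theta_u\ge\nu^3/\tilde O(1)$. For each $u$, place points at the positions $\hat u/\sqrt y$, $y\in Y_u$, so that exactly $k'_u(y)$ of them have norm at most $1/\sqrt y$. Add $h-\lceil Wa_0-\nu/2\rceil$ copies of the origin. This gives $h+O(\rho W)\le N$ points.

For $P\in\mathcal Z''$, the ellipsoid $\{P[x]\le1\}$ has volume $a_0$. By (1) it covers $Wa_0+\tilde O(1)$ nonzero points, and hence at least $h$ points in all. We have to show that no smaller ellipsoid does so.

Let $\mathcal E$ cover $h$ points and have volume at most $a_0$. It misses only $O(\rho W)$ points. Each innermost position $\hat u/\sqrt{1+\rho}$ carries at least $W/\tilde O(1)$ points, so all these positions lie in $\mathcal E$. In particular the origin is an interior point, and we can write
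$$\mathcal E=\{x:P[x]+2t^Tx\le1\},\qquad\operatorname{vol}\mathcal E=(\det P)^{-1/2}\big(1+P^{-1}[t]\big)^{d/2},$$
with $P$ positive definite.

The positions for $u=\pm e_i$ give $P_{ii}\le1+\rho$, and the volume bound gives $\det P\ge1-O(\rho)$. Hence $\operatorname{tr}P-d-\ln\det P=O(\rho)$, which implies $P=I+O(\sqrt\rho)$. Since also $\det P\le1+O(\rho)$, the volume formula gives $t=O(\sqrt\rho)$.

In a unit direction $x$, the boundary of $\mathcal E$ lies at distance $y(x)^{-1/2}$, where
$$\sqrt{y(x)}=t^Tx+\sqrt{P[x]+(t^Tx)^2}.\tag{12}$$
Thus $\operatorname{vol}\mathcal E=\int\alpha(y(x))\,d\sigma$. The integrand is analytic in $P[x]-1$ and $t^Tx$. Its Taylor polynomial of degree $2K$ in these two quantities has error $O(\rho^K)$ and degree at most $4K$ in $x$. With $y_u=y(\hat u)\le1+\rho$, Lemma 2.4 therefore gives $\sum\omega_u\alpha(y_u)\le a_0+O(\rho^K)$.

Let $s_u$ be the smallest node that is at least $y_u$. The number of nonzero points covered is $\sum k'_u(s_u)$, and it is at least $Wa_0-\nu/2$. Consequently
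$$W\sum_u\omega_u\big(\alpha(y_u)-\alpha(s_u)\big)+\nu\varphi'(s)\le\nu/2+1.$$
All terms of the sum are nonnegative. So $\varphi'(s)<1$, and $s_u-y_u=\tilde O(\nu/W)=\tilde O(\theta/\nu^2)$ for all $u$.

The first fact gives $s_{e_i}=s_{-e_i}$. Hence
$$2t_i=\sqrt{y_{e_i}}-\sqrt{y_{-e_i}}=\tilde O(\theta/\nu^2),$$
and (12) yields $P[\hat u]-s_u=\tilde O(\theta/\nu^2)$. By Lemma 2.3, $s=s(P')$ for some $P'\in\mathcal P$. As $\varphi'(s)<1$, we have $P'\in\mathcal Z''$.

Now $\mathcal E$ contains both points $\pm\hat u/\sqrt{P'[\hat u]}$, so $P[\hat u]\le P'[\hat u]$ for all $u$. The matrix $P'^{-1}$ is diagonally dominant. It is therefore a nonnegative combination of the matrices $\hat u\hat u^T$ with $u=e_i$ or $u=e_i\pm e_j$. It follows that $\operatorname{tr}(P'^{-1}P)\le d$. Thus $\det P\le\det P'$ and $\operatorname{vol}\mathcal E\ge a_0$.

Finally, fill up to $N$ points with a large multiple of a set of nonzero points in general position. An ellipsoid covering $h$ points, one of them new, contains either $d+1$ new points or at least $h-d$ old ones. In the second case it contains all innermost positions. In both cases its volume exceeds $a_0$ once the multiple is large enough. $\square$

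## 6 Summary

For fixed $d$, large $N$ and $N/2<h\le(1-\varepsilon)N$, the largest number of MCD-solutions in general quadric position is $N^{d^2/2+O(d)}$. The same holds for MVE-solutions of positive volume when points may repeat. Hence the enumeration of Bernholt and Fischer has the best possible leading term in its exponent, both for listing all MCD-solutions and in the model of sidedness and threshold tests.

All bounds are counted in the number of points, and we have not estimated the bit-length of the coordinates. For the MCD, the two exponents differ by $4d-3+\varepsilon$, and the construction gives nothing for $d\le3$. The exact exponent remains to be determined.

## A Appendix

| Symbol | Meaning |
|---|---|
| $r$ | number of variables of the forms ($d-1$ for the MCD, $d$ for the MVE) |
| $n$, $\nu$ | scale of the entries of $T$, and $\nu=n^\delta$ |
| $q$, $M$ | product of the primes up to $\ln\nu$, and $M=q\lceil n\nu\rceil+1$ |
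| $\theta$, $\theta_u$ | lattice spacing $q/M$, and node spacing $2\theta/\lvert u\rvert^2$ |
| $\rho$ | half the width of the range of the nodes, $2rn\theta$ |
| $U$, $\omega_u$ | directions and their cubature weights |
| $a_0$, $b_0$ | common value of $(\det P)^{-1/2}$ on $\mathcal Z$, and $a_0/(r+2)$ |
| $\varphi$, $\kappa$ | separable penalty, and its weight $\theta^2/\nu$ |
| $W$ | scale of the multiplicities, $\nu^3/\theta$ |
| $\zeta$ | approximate value of $z^2$ at a shell point, $\nu^{-2}$ |

Table 1: Notation of Sections 2 to 5.
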